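# A Trichotomy for Improper Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when multiclass boosting is possible with a number of examples that does not depend on the number of labels. Brukhim, Hanneke, and Moran (2023) state that $\tilde O(d^{3/2}/(\gamma^4\epsilon^2))$ examples suffice to learn $\gamma$-margin plurality votes over any class of DS dimension $d$. We show that finite DS dimension is in fact sufficient exactly when $\gamma>1/2$, and we identify what is needed at smaller margins.

There are three regimes. Boosting is characterized by the graph dimension for $\gamma<1/3$, by a new *double graph dimension* for $1/3<\gamma<1/2$, and by the DS dimension for $\gamma>1/2$. If $D$ is the relevant dimension and $a\in\{0,1/3,1/2\}$ is the left endpoint of the regime, then $O\big((D/(\gamma-a)^2+\ln(1/\delta))/\epsilon\big)$ examples suffice. This is optimal in the worst case, without logarithmic factors. At each fixed margin other than $1/3$ and $1/2$, it is also optimal for every individual base class.

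**Keywords:** Multiclass boosting, Plurality votes, DS dimension, Graph dimension

## 1. Introduction

Boosting learns a complicated target by combining hypotheses from a simple base class $\mathcal H$. With two labels, its statistical cost is well understood. If the target is a weighted majority vote of margin $\gamma$ over a class of VC dimension $d$, then $O((d/\gamma^2+\ln(1/\delta))/\epsilon)$ examples suffice, and this is optimal (Larsen and Ritzert, 2022). In particular, every learnable binary class can be boosted at every margin.

With a larger label space $\mathcal Y$, plurality votes take the place of majority votes (Mukherjee and Schapire, 2013). Brukhim et al. (2021) studied this model with a weak learner that is an agnostic PAC learner for $\mathcal H$, and obtained a sample complexity logarithmic in $|\mathcal Y|$. Theorem 1 of Brukhim, Hanneke, and Moran (2023) states that the dependence on $|\mathcal Y|$ can be removed. It asserts that, for a class of DS dimension $d$,
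$$\tilde O\left(\frac{d^{3/2}+\ln(1/\delta)}{\gamma^4\epsilon^2}\right)\tag{1}$$
examples are enough.

That statement does not hold in general. In Section 3 we give a class of DS dimension one whose votes of margin $1/4$ cannot be learned by any algorithm. Improving (1) therefore requires finding the right assumption as well as the right rate.

**Question.** Which base classes can be boosted at margin $\gamma$ independently of $|\mathcal Y|$, and with how many examples?

We show that the answer changes at exactly two margins, $1/3$ and $1/2$. Each of the three resulting intervals has its own combinatorial dimension, which controls the sample complexity from above and from below.

The source of the difficulty is that wrong votes can scatter over many labels, where they act as abstentions. A key step in our proof shows that scattering is *forced* whenever the graph dimension is much larger than the Natarajan dimension. This turns one counterexample into a lower bound for every class.

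Finally, we consider boosters that have only oracle access to the base class, and we derive the closure properties of learnability under voting.

### 1.1. Main results

Let $m_\gamma(\mathcal H,\epsilon,\delta)$ be the least number of examples with which some algorithm attains error at most $\epsilon$, with probability $1-\delta$, on every distribution that is $\gamma$-realizable by $\mathcal H$ (Definition 2). As in the statement of Brukhim, Hanneke, and Moran, the algorithm is chosen after $\mathcal H$. It may call a fixed agnostic PAC learner $\mathcal W$ for $\mathcal H$ any number of times.

Throughout, $\mathcal Y$ is arbitrary, $\epsilon$ and $\delta$ are below a small absolute constant, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. The base class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is *non-degenerate*: two of its members agree at one point and differ at another. Otherwise a single example suffices. The dimensions $d_{DS}\le d_{GG}\le d_G$ are defined in Section 2.1.

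**Theorem 1** *Given $\gamma\in(0,1]$, let $(a,b]$ be the interval below that contains $\gamma$, and let $D$ be the corresponding dimension.*

| $(a,b]$ | $D$ |
|---|---|
| $(0,1/3]$ | graph dimension $d_G(\mathcal H)$ |
| $(1/3,1/2]$ | double graph dimension $d_{GG}(\mathcal H)$ |
| $(1/2,1]$ | DS dimension $d_{DS}(\mathcal H)$ |

1. *For every $\mathcal H$,*
$$m_\gamma(\mathcal H,\epsilon,\delta)=O\left(\frac{D}{(\gamma-a)^2\,\epsilon}+\frac{\ln(1/\delta)}{\epsilon}\right).$$

2. *For every $\mathcal H$, if $\gamma<b$ then*
$$m_\gamma(\mathcal H,\epsilon,\delta)=\Omega\left(\frac{(b-\gamma)^2D+\ln(1/\delta)}{\epsilon}\right).$$
*In particular, for $\gamma<b$, boosting is possible if and only if $D<\infty$.*

3. *There is an absolute constant $C$ such that, for every integer $D_0\ge C\ln(2/(\gamma-a))$, some class with $D\le D_0$ satisfies*
$$m_\gamma(\mathcal H,\epsilon,\delta)=\Omega\left(\frac{D_0}{(\gamma-a)^2\,\epsilon}+\frac{\ln(1/\delta)}{\epsilon}\right).$$

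These bounds improve (1) on every class for which (1) is valid. Indeed, if (1) holds for $\mathcal H$ at $\gamma=1/4$, then part 2 gives $d_G(\mathcal H)=\tilde O(d^{3/2})$. The upper bound of the first row holds at all margins (Lemma 10), so
$$m_\gamma(\mathcal H,\epsilon,\delta)=\tilde O\left(\frac{d^{3/2}}{\gamma^2\epsilon}\right)+O\left(\frac{\ln(1/\delta)}{\epsilon}\right).$$
This is quadratically better in both $\gamma$ and $\epsilon$.

The algorithm in part 1 knows $\mathcal H$ and makes no calls to $\mathcal W$. We do not claim that it is computationally efficient. Section 6 shows that, for $\gamma<1/2$, access to $\mathcal W$ alone cannot give a cost independent of $|\mathcal Y|$. It also shows that a stronger oracle gives the rate of the first row efficiently, up to logarithmic factors.

At the two margins $1/3$ and $1/2$, parts 1 and 3 hold, but we do not obtain a class-by-class characterization. Section 7 shows that the characterization in part 2 fails there.

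### 1.2. Related work

For two labels, Alon et al. (2021) introduced the $\gamma$-VC dimension, which measures the expressivity of votes of margin $\gamma$. Its worst-case value $\Theta(d/\gamma^2)$ was determined by da Cunha, Larsen, and Zou (2026). We use their lower bound and adapt their random-sign argument for the upper bound.

Finite DS dimension (Daniely and Shalev-Shwartz, 2014) characterizes multiclass learnability (Brukhim et al., 2022). The optimal sample complexity is due to Pabbaraju (2026), building on Hanneke et al. (2026) and Aden-Ali et al. (2023), with the lower bound of Hanneke, Moran, and Zhang (2024). These results reduce our problem to bounding the DS dimension of the class of votes, but do not bound it. Our other main tool is the Rademacher bound for partial classes of Zou (2026).

Brukhim, Daniely, Mansour, and Moran (2023) obtain label-independent boosting under a different weak learning assumption, which our counterexample does not concern. In our model, the upper bounds in the first and third rows follow, with additional logarithmic factors or worse margin dependence, from standard voting arguments and AdaBoost.M1 (Freund and Schapire, 1997). To our knowledge, the trichotomy, the middle regime, the sharp rates near the two thresholds, and the lower bound for every class are new.

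## 2. Background

A *vote* is a distribution $\lambda$ over $\mathcal H$. Write $\lambda(x,\ell)=\mathbb P_{h\sim\lambda}[h(x)=\ell]$ for the mass of label $\ell$ at $x$. The *margin* of $y$ at $x$ is $\lambda(x,y)-\sup_{\ell\ne y}\lambda(x,\ell)$. All votes that we construct have finite support. We make the usual measurability assumptions.

**Definition 2 ($\gamma$-realizability)** *A sample is $\gamma$-realizable if some vote gives margin at least $\gamma$ to all of its examples. A distribution is $\gamma$-realizable if every finite i.i.d. sample from it is almost surely $\gamma$-realizable.*

Each vote defines a partial concept in the sense of Alon et al. (2022). It outputs the label with margin at least $\gamma$ if there is one, and is undefined ($\star$) otherwise. Let $\bar{\mathcal H}_\gamma$ be the class of these concepts. Then $\mathcal H\subseteq\bar{\mathcal H}_\gamma$. Since $\mathcal W$ does not depend on the target distribution, $m_\gamma$ is the realizable sample complexity of $\bar{\mathcal H}_\gamma$.

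### 2.1. Dimensions

For a possibly partial class $\mathcal C$ and a set $S$ of $n$ points, let $\mathcal C|_S\subseteq\mathcal Y^n$ consist of the restrictions that are defined on all of $S$. Two labelings of $S$ are *disjoint* if they differ at every point. A *pseudo-cube* is a finite non-empty $F\subseteq\mathcal Y^n$ in which, for each $f\in F$ and $i\in[n]$, some member differs from $f$ at $i$ and nowhere else. A labeling $f$ of $S$ is a *pivot* of $S$ if, for every $A\subseteq S$, some $h\in\mathcal H$ satisfies $\{x\in S:h(x)=f(x)\}=A$.

**Definition 3 (Dimensions)** *Each dimension is the supremum of $|S|$ over finite sets with the stated property.*

- *Natarajan dimension $d_N(\mathcal C)$: there are disjoint $f_+,f_-$ with $\prod_{x\in S}\{f_+(x),f_-(x)\}\subseteq\mathcal C|_S$.*
- *DS dimension $d_{DS}(\mathcal C)$: the set $\mathcal C|_S$ contains a pseudo-cube.*
- *Graph dimension $d_G(\mathcal H)$: the set $S$ has a pivot.*
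- *Double graph dimension $d_{GG}(\mathcal H)$: the set $S$ has two disjoint pivots.*

Call a label *private* if at most one hypothesis ever outputs it. The next lemma collects elementary facts, mostly implicit in Daniely and Shalev-Shwartz (2014). It is proved in Appendix A.

**Lemma 4**

*(a) Let $f$ be uniform on a pseudo-cube, and let $J,V$ be disjoint sets of coordinates. Given $f|_J$, each value of $f|_V$ has probability at most $2^{-|V|}$.*

*(b) Every member of a pseudo-cube in $\mathcal H|_S$ is a pivot of $S$. Moreover, $1\le d_N(\mathcal H)\le d_{DS}(\mathcal H)\le d_{GG}(\mathcal H)\le d_G(\mathcal H)$.*

*(c) If $|S|\ge2$, no pivot of $S$ contains a private label.*

### 2.2. Known Results

**Theorem 5 (Pabbaraju, 2026; Hanneke, Moran, and Zhang, 2024)** *Let $\mathcal C$ be a non-degenerate class of DS dimension $d$, over any label space.*

*(a) The one-inclusion predictor, which depends only on the set of its training examples, has expected error at most $d/(r+1)$ when trained on $r$ i.i.d. examples from a realizable distribution.*

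*(b) The realizable sample complexity of $\mathcal C$ is $\Theta((d+\ln(1/\delta))/\epsilon)$.*

Part (b) also applies to partial classes. For the upper bound, replace $\star$ in each concept by a new private label. Realizable samples stay realizable, and by Lemma 4(b,c) the DS dimension is unchanged. For the lower bound, apply the theorem to $\mathcal C|_S$, where $S$ witnesses the DS dimension, or witnesses non-degeneracy if $d=1$. Thus
$$m_\gamma(\mathcal H,\epsilon,\delta)=\Theta\left(\frac{d_{DS}(\bar{\mathcal H}_\gamma)+\ln(1/\delta)}{\epsilon}\right).\tag{2}$$

For non-empty $\mathcal B\subseteq\{+,-,\star\}^n$ and uniform $\sigma\in\{\pm\}^n$, define
$$\operatorname{agr}(\mathcal B)=\mathbb E_\sigma\max_{u\in\mathcal B}\frac{|\{i:u_i=\sigma_i\}|}{n}.$$
The VC dimension of $\mathcal B$ is the largest size of a set on which it realizes every sign pattern.

**Theorem 6 (Zou, 2026)** *There is an absolute constant $K$ such that every such $\mathcal B$ satisfies*
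$$\operatorname{agr}(\mathcal B)\le\tfrac12+K\sqrt{\mathrm{VC}(\mathcal B)/n}.$$

We take $K\ge1$ large enough for the classical uniform convergence bound to hold too (Vershynin, 2018, Section 8.3). That is, over a set system of VC dimension at most $v$, where $v\ge1$, the expected largest deviation between true and empirical probabilities on $r$ i.i.d. points is at most $K\sqrt{v/r}$.

Given disjoint labelings $f_+,f_-$ of a finite set, let $\mathcal C[f_+,f_-]$ be the partial binary class on that set obtained by writing $\pm$ for the value $f_\pm(x)$ and $\star$ for anything else. By definition,
$$\mathrm{VC}(\mathcal C[f_+,f_-])\le d_N(\mathcal C).\tag{3}$$

The last result that we need rests on a construction of Grønlund et al. (2019). We state it in its minimax form.

**Theorem 7 (da Cunha, Larsen, and Zou, 2026)** *There is a constant $C_0$ such that, for $\theta\in(0,1]$ and every integer $v\ge C_0\ln(2/\theta)$, there are $n=\Omega(v/\theta^2)$ and $\mathcal B\subseteq\{\pm\}^n$ with $\mathrm{VC}(\mathcal B)\le v$ satisfying the following. For every $\sigma\in\{\pm\}^n$, some distribution $\pi_\sigma$ on $\mathcal B$ has $\mathbb P_{u\sim\pi_\sigma}[u_i=\sigma_i]\ge(1+\theta)/2$ for all $i$.*

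## 3. Learnable Classes with Unlearnable Votes

We begin with a construction that scatters wrong votes. The use of labels that identify their hypothesis comes from the Cantor class of Daniely et al. (2015). Brukhim, Hanneke, and Moran (2023, Proposition 19) use the same device for a different aggregation rule.

Let $\mathcal B$ be a binary class on $\mathbb N$ or on $[n]$. Its *masked class* $M(\mathcal B)$ has one hypothesis for each $u\in\mathcal B$, each sign vector $\sigma$ on a finite initial segment of the domain, and each $j\in\mathbb N$:
$$h_{u,\sigma,j}(i)=\begin{cases}u_i&\text{if }\sigma_i\text{ is defined and equals }u_i,\\ (u,\sigma,j)&\text{otherwise.}\end{cases}$$

**Lemma 8** *We have $d_{DS}(M(\mathcal B))\le\max\{1,\mathrm{VC}(\mathcal B)\}$. If a distribution $\pi$ on $\mathcal B$ satisfies $\mathbb P_{u\sim\pi}[u_i=\sigma_i]\ge w$ for all $i\in[n]$, then the labeling $\sigma$ of $[n]$ is $\gamma$-realizable by $M(\mathcal B)$ for every $\gamma<w$.*

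**Proof** The labels $(u,\sigma,j)$ are private. By Lemma 4(b,c), a pseudo-cube on two or more points therefore consists of sign vectors, each a restriction of a member of $\mathcal B$. A binary pseudo-cube is a full cube, so $\mathcal B$ shatters these points.

For the second claim, draw $u\sim\pi$ and a uniform $j\in[q]$, and vote for $h_{u,\sigma,j}$. At $i$, the label $\sigma_i$ has mass at least $w$, the label $-\sigma_i$ has mass zero, and each private label has mass at most $1/q$. Take $q\ge1/(w-\gamma)$. ∎

**Proposition 9** *There is a class of DS dimension one with $m_\gamma=\infty$ for all $\gamma<1/2$. There is a class of DS dimension at most three with $m_{1/2}=\infty$.*

**Proof** For the first class, let $\mathcal B$ consist of the two constant functions on $\mathbb N$, and let $\pi$ be uniform. Lemma 8 applies to every finite sign vector with $w=1/2$.

For the second, let $\mathcal B$ consist of the functions that are constant outside at most one point. It never realizes $(+,+,-,-)$, so $\mathrm{VC}(\mathcal B)\le3$. Given $\sigma\in\{\pm\}^n$, choose $t\in[n]$ uniformly, put $u_t=\sigma_t$, and give all other points one common random sign. Then $w=1/2+1/(2n)$.

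In both cases $d_N(\bar{\mathcal H}_\gamma)=\infty$, so no finite sample size suffices. ∎

The same issue arises with finitely many labels. In the first class, keep only the domain $[n]$, the vectors $\sigma\in\{\pm\}^n$, and $j\in\{1,2\}$. There are $2^{n+2}+2$ labels, and every sign vector is a vote of four hypotheses with margin $1/4$. Hence $\Omega(\ln|\mathcal Y|/\epsilon)$ examples are necessary.

The gap in the proof of (1) is in Lemma 20 of Brukhim, Hanneke, and Moran (2023). The step from their Equation (15) to Equation (16) replaces $\sum_{\ell\ne y_i}\mathbb 1[h(x_i)=\ell]$ by $1-\mathbb 1[h(x_i)=y_i]$. The sum ranges only over the learned list, so the identity fails when $h(x_i)$ is outside that list.

## 4. Generalization Bound

This section proves part 1 of Theorem 1. By (2), it suffices to bound the size of a set on which the votes contain a pseudo-cube.

### 4.1. Small margins

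The graph dimension gives uniform convergence for the mass of the correct label. It need not do so for the largest mass of a wrong label. We avoid that quantity by using the mass of each vote's own winner, which can be computed without any labels.

**Lemma 10** *For every $\gamma\in(0,1]$, we have $d_{DS}(\bar{\mathcal H}_\gamma)=O(d_G(\mathcal H)/\gamma^2)$.*

**Proof** Let $F\subseteq\bar{\mathcal H}_\gamma|_{\{x_1,\dots,x_n\}}$ be a pseudo-cube. For each $g\in F$, fix a vote $\lambda_g$ realizing it. Draw $f\in F$ uniformly. Independently, draw i.i.d. uniform indices $i_1,\dots,i_r\in[n]$, where $r=\lceil64K^2d_G(\mathcal H)/\gamma^2\rceil$. Define
$$\Phi(g)=\frac1n\sum_{i=1}^n\lambda_g(x_i,g_i)-\frac1n\sum_{i=1}^n\lambda_g(x_i,f_i),$$
$$\widehat\Phi(g)=\frac1n\sum_{i=1}^n\lambda_g(x_i,g_i)-\frac1r\sum_{t=1}^r\lambda_g(x_{i_t},f_{i_t}).$$
Then $\Phi(f)=0$. The margin of $\lambda_g$ gives $\Phi(g)\ge\gamma\operatorname{dist}(f,g)$, where $\operatorname{dist}$ is the fraction of coordinates that differ.

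Let $\Delta$ be the largest deviation between true and empirical frequencies of the sets $\{i:h(x_i)=f_i\}$, for $h\in\mathcal H$. For each fixed $f$, these sets have VC dimension at most $d_G(\mathcal H)$. Hence $\mathbb E\Delta\le\gamma/8$. The function $i\mapsto\lambda_g(x_i,f_i)$ is an average of their indicators, so $|\widehat\Phi(g)-\Phi(g)|\le\Delta$ for all $g$.

Let $\hat g$ minimize $\widehat\Phi$ over $F$, with ties broken in a fixed order. Then
$$\Phi(\hat g)\le\widehat\Phi(f)+\Delta\le2\Delta,$$
and so $\mathbb E\operatorname{dist}(f,\hat g)\le1/4$.

However, $\hat g$ depends on $f$ only through the sampled coordinates. Lemma 4(a) therefore gives $\mathbb E\operatorname{dist}(f,\hat g)\ge(n-r)/(2n)$. Thus $n\le2r$. ∎

### 4.2. Reduction to lists

At margin $1/3$ or more, a list of constant size captures most correct labels. The greedy list below follows Algorithm 1 of Brukhim, Hanneke, and Moran (2023). Applying the Natarajan dimension inside a list follows Brukhim et al. (2022).

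**Lemma 11** *If $\gamma\ge1/3$, then $d_{DS}(\bar{\mathcal H}_\gamma)=O\big(d_{DS}(\mathcal H)+d_N(\bar{\mathcal H}_\gamma)\big)$.*

**Proof** Put $d=d_{DS}(\mathcal H)$, $N=d_N(\bar{\mathcal H}_\gamma)$ and $q=2d+N$. Let $F\subseteq\bar{\mathcal H}_\gamma|_{\{x_1,\dots,x_n\}}$ be a pseudo-cube. We may assume $q\le n$. For $J\subseteq[n]$, let $\mathcal A_{f,J}$ be the one-inclusion predictor for $\mathcal H$ trained on $\{(x_i,f_i):i\in J\}$. On non-realizable input, let it be a fixed default predictor.

Fix $f\in F$ and a non-empty $U\subseteq[n]$. A vote realizing $f$ gives each $f_i$ mass at least $1/3$. So some $h\in\mathcal H$ agrees with $f$ on a set $R\subseteq U$ with $|R|\ge|U|/3$. Apply Theorem 5(a), with $r=2d$, to the uniform distribution on these examples. It yields $J$ with $|J|\le2d$ such that $\mathcal A_{f,J}$ is correct on at least half of $R$, hence on at least a sixth of $U$.

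Start with $U=[n]$ and repeat this step 13 times, each time removing the correctly predicted coordinates. Since $(5/6)^{13}<1/10$, we obtain a *certificate* $(J_1,\dots,J_{13},U)$ with $|J_t|\le2d$, $|U|\le n/10$, and
$$f_i\in\{\mathcal A_{f,J_1}(x_i),\dots,\mathcal A_{f,J_{13}}(x_i)\}\qquad\text{for all }i\notin U.\tag{4}$$
Put $B=\sum_{j\le q}\binom nj\le(en/q)^q$. The binary entropy of $1/10$ is less than $0.47$, so there are at most $B^{13}2^{0.47n}$ possible certificates.

Now fix a possible certificate and draw $f\in F$ uniformly. Let $J=\bigcup_tJ_t$ and $V=[n]\setminus(U\cup J)$, so that $|V|\ge0.9n-26d$. Conditioning on $f|_J$ fixes all the lists in (4).

A class of Natarajan dimension at most $N$, on at most $n$ points with at most $L$ labels per point, has at most $\sum_{j\le N}\binom nj\binom L2^j$ members (Haussler and Long, 1995). Hence at most $B\cdot78^N$ members of $F|_V$ lie in these lists. By Lemma 4(a), condition (4) has probability at most $B\cdot78^N2^{-0.9n+26d}$.

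Every $f$ has a certificate. A union bound therefore gives
$$2^{0.43n}\le B^{14}\,78^N\,2^{26d}\le(2en/q)^{14q}.$$
Taking $q$-th roots shows that $n/q$ is bounded by an absolute constant. ∎

### 4.3. Natarajan dimension of votes

Both thresholds arise in the next lemma.

**Lemma 12**

*(a) If $\gamma>1/2$, then $d_N(\bar{\mathcal H}_\gamma)=O\big(d_N(\mathcal H)/(\gamma-1/2)^2\big)$.*

*(b) If $\gamma>1/3$, then $d_N(\bar{\mathcal H}_\gamma)=O\big(d_{GG}(\mathcal H)/(\gamma-1/3)^2\big)$.*

**Proof** Suppose that disjoint labelings $f_+,f_-$ of $x_1,\dots,x_n$ witness $d_N(\bar{\mathcal H}_\gamma)\ge n$. For each $\sigma\in\{\pm\}^n$, fix a vote $\lambda_\sigma$ realizing $(f_{\sigma_i}(x_i))_i$. For given $\sigma$ and $i$, write
$$w=\lambda_\sigma(x_i,f_{\sigma_i}(x_i)),\qquad r=\lambda_\sigma(x_i,f_{-\sigma_i}(x_i)).$$
Since $w-r\ge\gamma$ and $w+r\le1$, we have
$$w\ge\gamma,\qquad 1-r\ge\frac{1+\gamma}{2},\qquad w+(1-r)\ge1+\gamma.\tag{5}$$

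(a) Averaging over $h\sim\lambda_\sigma$, the first inequality in (5) gives $\operatorname{agr}(\mathcal H[f_+,f_-])\ge\gamma$. Theorem 6 and (3) now give $\gamma-1/2\le K\sqrt{d_N(\mathcal H)/n}$.

(b) For each sign $s$, define a total binary class $\mathcal G_s$ as follows. Map $h\in\mathcal H$ to the vector whose $i$-th entry is $s$ if $h(x_i)=f_s(x_i)$, and $-s$ otherwise. Any set shattered by $\mathcal G_s$ has $f_s$ as a pivot.

The image in $\mathcal G_s$ of $h\sim\lambda_\sigma$ agrees with $\sigma$ at $i$ with probability $w$ if $s=\sigma_i$, and with probability $1-r$ otherwise. By the third inequality in (5),
$$\operatorname{agr}(\mathcal G_+)+\operatorname{agr}(\mathcal G_-)\ge1+\gamma>4/3.$$
Without loss of generality, $\operatorname{agr}(\mathcal G_+)\ge2/3$. By Theorem 6, $\mathcal G_+$ shatters a set $U$ with $|U|\ge n/(36K^2)$.

For each fixed $i\in U$, the two values of $\sigma_i$ are equally likely. The first two inequalities in (5) thus give
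$$\operatorname{agr}(\mathcal G_-|_U)\ge\frac\gamma2+\frac{1+\gamma}{4}=\frac12+\frac{3\gamma-1}{4}.$$
By Theorem 6 again, $\mathcal G_-$ shatters some $U'\subseteq U$ with $|U'|\ge(3\gamma-1)^2|U|/(16K^2)$. Both $f_+$ and $f_-$ are pivots of $U'$, so $|U'|\le d_{GG}(\mathcal H)$. ∎

**Proof of Theorem 1, part 1** For the first row, use Lemma 10. For the other two, combine Lemmas 11 and 12 with $d_N(\mathcal H)\le d_{DS}(\mathcal H)\le d_{GG}(\mathcal H)$. In each case $d_{DS}(\bar{\mathcal H}_\gamma)=O(D/(\gamma-a)^2)$, and (2) completes the proof. ∎

## 5. Lower Bounds

### 5.1. Every base class

We now show that the scattering built into masked classes occurs in every class with a large pivot and small Natarajan dimension.

Identify a set of $n$ points with $[n]$, and suppose it has a pivot $f$. For every $\sigma\in\{\pm\}^n$, fix $h_\sigma\in\mathcal H$ such that $h_\sigma(i)=f(i)$ exactly when $\sigma_i=+$. For $I\subseteq[n]$ and $\tau\in\{\pm\}^I$, let $\nu_{I,\tau}$ be the law of $h_\sigma$ when $\sigma$ is a uniformly random extension of $\tau$.

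At $i\in I$, this vote gives $f(i)$ mass one if $\tau_i=+$, and mass zero otherwise. Denote the largest mass of another label by
$$\beta_{I,\tau}(i)=\max_{\ell\ne f(i)}\nu_{I,\tau}(i,\ell).$$

**Lemma 13 (Wrong votes scatter)** *Choose $I$ uniformly among subsets of size $\lceil n/2\rceil$. Then choose $\tau\in\{\pm\}^I$ and $i\in I$ uniformly and independently. We have*
$$\mathbb E\,\beta_{I,\tau}(i)\le K\sqrt{2d_N(\mathcal H)/n}.$$

**Proof** Condition on $I'=I\setminus\{i\}$ and $\tau'=\tau|_{I'}$. Then $i$ is uniform on $W=[n]\setminus I'$, the sign $\tau_i$ is uniform, and $|W|\ge n/2$.

Let $\sigma$ be a uniform extension of $\tau'$. For $j\in W$, let $g(j)$ be a most likely value of $h_\sigma(j)$ given $\sigma_j=-$, and let $p_j$ be its conditional probability. Note that $g(j)\ne f(j)$. Also, $\beta_{I,\tau}(i)$ equals $p_i$ if $\tau_i=-$, and zero otherwise. Hence
$$\mathbb E[\beta_{I,\tau}(i)\mid I',\tau']=\frac1{|W|}\sum_{j\in W}\frac{p_j}{2}.\tag{6}$$

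The labeling $g$ is determined by $I'$ and $\tau'$, while $\sigma|_W$ is uniform. Consider the class $\mathcal H[f,g]$ on $W$. The image of $h_\sigma$ in this class always agrees with $\sigma$ at $j$ when $\sigma_j=+$. It agrees with conditional probability $p_j$ when $\sigma_j=-$. Therefore
$$\operatorname{agr}(\mathcal H[f,g])\ge\frac12+\frac1{|W|}\sum_{j\in W}\frac{p_j}{2}.$$
By Theorem 6 and (3), the right side of (6) is at most $K\sqrt{d_N(\mathcal H)/|W|}$. ∎

**Proof of Theorem 1, part 2** The third row follows from $\mathcal H\subseteq\bar{\mathcal H}_\gamma$ and (2). For the other rows, take any finite $n\le D$ and a set $[n]$ witnessing $D\ge n$. Draw $I,\tau,i$ as in Lemma 13, and put $\rho=K\sqrt{2d_N(\mathcal H)/n}$. We construct disjoint labelings $f_+,f_-$ and votes $\lambda_{I,\tau}$ such that
$$f_{\tau_i}(i)\text{ has margin at least }b-\xi\text{ at }i,\quad\text{where }\xi\ge0\text{ and }\mathbb E\xi\le\rho.\tag{7}$$

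*Case $b=1/3$.* Let $f_+$ be the pivot. Let $h_0=h_{(-,\dots,-)}$, and let $f_-$ be its restriction to $[n]$, which is disjoint from $f_+$. The vote $\lambda_{I,\tau}$ puts weight $2/3$ on $\nu_{I,\tau}$ and weight $1/3$ on $h_0$.

If $\tau_i=+$, then $f_+(i)$ has mass $2/3$ and margin $1/3$. If $\tau_i=-$, then $f_-(i)$ has mass at least $1/3$, and every other label has mass at most $\frac23\beta_{I,\tau}(i)$. So (7) holds with $\xi=\beta_{I,\tau}(i)$.

*Case $b=1/2$.* Let $f_+,f_-$ be disjoint pivots. Define $\nu^+,\beta^+$ from $f_+$ and $\nu^-,\beta^-$ from $f_-$. Set
$$\lambda_{I,\tau}=\tfrac12\nu^+_{I,\tau}+\tfrac12\nu^-_{I,-\tau}.$$
If $\tau_i=+$, then $f_+(i)$ has mass at least $1/2$, and every other label has mass at most $\frac12\beta^-_{I,-\tau}(i)$. The case $\tau_i=-$ is symmetric. So (7) holds with $\xi=\frac12\big(\beta^+_{I,\tau}(i)+\beta^-_{I,-\tau}(i)\big)$.

Now put $\eta=b-\gamma>0$. If $\rho\ge\eta/4$, then
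$$d_N(\bar{\mathcal H}_\gamma)\ge d_N(\mathcal H)\ge\frac{\eta^2n}{32K^2}.$$
Otherwise, Markov's inequality gives $\mathbb P[\xi>\eta]\le1/4$. Fix an $I$ for which this also holds conditionally. By (7), the class $\bar{\mathcal H}_\gamma[f_+,f_-]$ on $I$ has $\operatorname{agr}\ge3/4$. Theorem 6 and (3) then give
$$d_N(\bar{\mathcal H}_\gamma)\ge\frac{|I|}{16K^2}\ge\frac{n}{32K^2}.$$
In either case $d_{DS}(\bar{\mathcal H}_\gamma)\ge\eta^2n/(32K^2)$. The claim follows from (2). ∎

### 5.2. Dependence on the margin

**Proof of Theorem 1, part 3** Put $\eta=\gamma-a$. In each row we take $\mathcal B$, $n$ and $\pi_\sigma$ from Theorem 7, with $\theta=\Theta(\eta)$ and $v=\Theta(D_0)$. We construct a class with $D\le D_0$ for which every $\sigma\in\{\pm\}^n$ is $\gamma$-realizable. Since $n=\Omega(D_0/\eta^2)$, this suffices by (2).

*First row.* Take $\theta=\gamma$, $v=D_0$ and $\mathcal H=\mathcal B$. This is the known binary lower bound.

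*Third row.* If $\eta>1/4$, the full binary cube on $D_0$ points already suffices. Otherwise take $\theta=4\eta$, $v=D_0$ and $\mathcal H=M(\mathcal B)$. Apply Lemma 8 with $w=1/2+2\eta>\gamma$.

*Second row.* Take $\theta=6\eta\le1$ and $v=\lfloor D_0/2\rfloor-1$. Add the all-plus vector to $\mathcal B$ to obtain $\mathcal B'$, whose VC dimension is at most $v+1$. Let $q=\lceil1/\eta\rceil$. For $u\in\mathcal B'$, $\sigma\in\{\pm\}^n$ and $j\in[q]$, include in $\mathcal H$ the hypothesis
$$h_{u,\sigma,j}(i)=\begin{cases}(u,\sigma,j)&\text{if }u_i=+\text{ and }\sigma_i=-,\\ u_i&\text{otherwise.}\end{cases}$$

Suppose that a set $S$ with $|S|\ge2$ has two disjoint pivots. By Lemma 4(c), both are sign vectors. One of them therefore equals $-$ on at least half of $S$. Since $h_{u,\sigma,j}(i)=-$ exactly when $u_i=-$, this half is shattered by $\mathcal B'$. Hence $d_{GG}(\mathcal H)\le2(v+1)\le D_0$.

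To realize $\sigma$, draw $u$ from $\pi_\sigma$ with probability $2/3$, and take the all-plus vector otherwise. Choose $j$ uniformly and vote for $h_{u,\sigma,j}$.

- If $\sigma_i=-$, the label $-$ has mass at least $(1+\theta)/3=1/3+2\eta$. The label $+$ has mass zero, and each private label has mass at most $\eta$.
- If $\sigma_i=+$, the label $-$ has mass at most $(1-\theta)/3=1/3-2\eta$, and $+$ has all the remaining mass.

In both cases the margin is at least $1/3+\eta=\gamma$. ∎

## 6. Oracle Access

Call a booster *oblivious* if it is not told $\mathcal H$ and can access it only through the weak learner. It may submit arbitrary labeled examples, evaluate the returned hypotheses anywhere, and output any predictor.

For $\gamma>1/2$, every reweighting of a $\gamma$-realizable sample admits a hypothesis of accuracy at least $\gamma$. So AdaBoost.M1 is an oblivious booster in that regime. Below $1/2$, a cost polynomial in $|\mathcal Y|$ is unavoidable. Brukhim et al. (2021) proved such a barrier for boosters that output plurality votes. The next proposition covers improper boosters too.

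**Proposition 14** *Let $\gamma<1/2$, $q=\lceil1/(1-2\gamma)\rceil$, $\mathcal X=\mathbb N$ and $|\mathcal Y|=k\ge q+2$. Suppose that an oblivious booster draws $m$ examples, for any finite $m$, and never passes more than $(k-2)/(8q)$ labeled examples in total to $\mathcal W$. Then there are a class of at most $2q+2$ hypotheses, an exact empirical risk minimizer $\mathcal W$ for it, and a $\gamma$-realizable distribution on which the booster has expected error at least $1/4$.*

The obstacle disappears if the weak learner can be penalized for a specified wrong label, as in the cost-sensitive framework of Mukherjee and Schapire (2013). Write $e_h(x,y,\ell)=\mathbb 1[h(x)=y]-\mathbb 1[h(x)=\ell]$. A *pairwise learner* takes a finitely supported distribution $P$ on triples and returns $h\in\mathcal H$ with $\mathbb E_P\,e_h\ge\sup_{h'\in\mathcal H}\mathbb E_P\,e_{h'}-\gamma/2$. With this oracle and finite graph dimension, the list-then-boost design of Brukhim, Hanneke, and Moran (2023) can be repaired.

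**Algorithm 1** Boosting with a pairwise learner

*Input:* Independent samples $S_1,S_2$, each of size $m$.

1. Repeat $p=\lceil2\ln(2m)/\gamma\rceil$ times. Take the examples of $S_1$ that no previously returned hypothesis predicts correctly, and stop if there are none. Attach an arbitrary wrong label to each, and call the learner on the uniform distribution over these triples.
2. Let $\mu(x)$ list the predictions at $x$ of the returned hypotheses. Let $Z=\{(x,y,\ell):(x,y)\in S_2,\ \ell\in\mu(x)\setminus\{y\}\}$.
3. For $t=1,\dots,T=\lceil8\ln(2mp)/\gamma^2\rceil$, obtain $h_t$ by calling the learner on the distribution over $Z$ proportional to $\exp(-\frac\gamma2\sum_{s<t}e_{h_s})$. If $Z$ is empty, reuse a hypothesis from step 1.
4. Return $\bar h(x)=\arg\max_{\ell\in\mu(x)}\sum_t\mathbb 1[h_t(x)=\ell]$, breaking ties by list order.

**Proposition 15** *Algorithm 1 is oblivious, runs in time polynomial in $m$ and $1/\gamma$, and makes $O(\ln(2m/\gamma)/\gamma^2)$ oracle calls. On a $\gamma$-realizable distribution, with probability $1-\delta$ its error is*
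$$O\left(\frac{d_G(\mathcal H)\ln^2(2m/\gamma)}{\gamma^2m}+\frac{\ln(1/\delta)}{m}\right).$$

Both propositions are proved in Appendix B. By Theorem 1, when $\gamma<1/3$, Algorithm 1 succeeds on every class that can be boosted at all.

## 7. Closure Properties

Define the *critical margin* of a learnable class $\mathcal H$ as the infimum of those $\gamma$ for which $\bar{\mathcal H}_\gamma$ is learnable. Corollary 18 of Brukhim, Hanneke, and Moran (2023) amounts to saying that it is always zero. Theorem 1 gives the following replacement.

**Corollary 16** *The critical margin of a learnable class is $0$ if $d_G<\infty$, is $1/3$ if $d_{GG}<d_G=\infty$, and is $1/2$ if $d_{GG}=\infty$. In particular, votes of every positive margin are learnable if and only if the graph dimension is finite.*

Binary VC classes have critical margin zero. The other two values occur as well, as we prove in Appendix C.

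**Proposition 17** *Let $\mathcal H_1$ and $\mathcal H_2$ be the masked classes of, respectively, the all-plus function and the two constant functions on $\mathbb N$. Their critical margins are $1/3$ and $1/2$. Each can be boosted at its critical margin.*

Thus finiteness of $D$ is not necessary when $\gamma\in\{1/3,1/2\}$. By contrast, the second class in Proposition 9 cannot be boosted at its critical margin. We leave open a simple characterization, in terms of $\mathcal H$ itself, at these two values.

## Appendix A. Missing proofs of Section 2

**Proof of Lemma 4** (a) Given all coordinates except $i$, the label $f_i$ is uniform on at least two values. By averaging, each value has probability at most $1/2$ given any subset of the other coordinates. Apply the chain rule over $V$.

(b) Let $f$ belong to a pseudo-cube $F\subseteq\mathcal Y^n$, and let $A\subseteq[n]$. We show by induction on $n$ that some member of $F$ agrees with $f$ exactly on $A$. The case $n=0$ is trivial.

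Let $f'=f$ if $n\in A$. Otherwise let $f'\in F$ differ from $f$ only at $n$. Take the members of $F$ with last coordinate $f'_n$, and delete that coordinate. They form a pseudo-cube containing $(f_1,\dots,f_{n-1})$, to which the induction hypothesis applies.

Taking $A=\emptyset$ gives two disjoint members of $F$, both of which are pivots. Hence $d_{DS}\le d_{GG}$. The other inequalities follow from the definitions and non-degeneracy.

(c) Let $f$ be a pivot of $S$ and let $x\in S$. The hypotheses corresponding to $A=\{x\}$ and $A=S$ are distinct, and both output $f(x)$. ∎

## Appendix B. Missing proofs of Section 6

**Proof of Proposition 14** Name two labels $+$ and $-$. Draw $\sigma\in\{\pm\}^{4m}$ uniformly, and extend it by $+$ to $\mathbb N$. Independently, draw distinct labels $z_1,\dots,z_q$ uniformly from the other $k-2$ labels. The class consists of the two constant functions and, for $s\in\{\pm\}$ and $j\in[q]$, the hypothesis
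$$h_{s,j}(i)=\begin{cases}s&\text{if }\sigma_i=s,\\ z_j&\text{otherwise.}\end{cases}$$
The distribution is uniform on $\{(i,\sigma_i):i\le4m\}$. The uniform vote over the hypotheses $h_{s,j}$ has margin $1/2-1/(2q)\ge\gamma$.

Let $\mathcal W$ minimize empirical error, breaking ties first toward the constant $+$ and then toward the constant $-$. If a query contains none of the labels $z_j$, the constant $s$ does at least as well as every $h_{s,j}$. On such a query, $\mathcal W$ agrees with the oracle $\mathcal W_0$ that returns the better constant.

Run the booster with $\mathcal W_0$. This run is independent of the labels $z_j$ and of the signs at unsampled points. At least three quarters of the support is unsampled, so its expected error is at least $3/8$.

The run submits some $z_j$ with probability at most $\frac{k-2}{8q}\cdot\frac{q}{k-2}=\frac18$. Outside this event, it coincides with the run using $\mathcal W$ on the same sample and random bits. The latter therefore has expected error at least $1/4$. Fix $\sigma$ and $z_1,\dots,z_q$ for which this bound holds. ∎

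**Proof of Proposition 15** Averaging over a vote that realizes the sample shows that every call returns a hypothesis with $\mathbb E_P\,e_h\ge\gamma/2$. In step 1, each hypothesis thus covers at least a $\gamma/2$ fraction of the remaining examples. After $p$ rounds, $\mu$ covers $S_1$.

For step 3, put $\eta=\gamma/2$. Convexity gives $\exp(-\eta z)\le\cosh\eta-z\sinh\eta$ for $z\in[-1,1]$. So each round multiplies the total weight of $Z$ by at most
$$\cosh\eta-\eta\sinh\eta\le1-\eta^2/2.$$
The final total weight is at most $mp\exp(-T\gamma^2/8)<1$. Hence $\sum_te_{h_t}>0$ on every triple in $Z$. It follows that $\bar h$ is correct on every $(x,y)\in S_2$ with $y\in\mu(x)$.

We use the following bound of Blumer et al. (1989). Suppose that a family of events has at most $\Pi$ traces on any $2m$ examples. Then, with probability $1-\delta/2$, every event containing none of $m$ i.i.d. examples has probability $O(\ln(4\Pi/\delta)/m)$.

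The graphs $\{(x,h(x)):x\in\mathcal X\}$, for $h\in\mathcal H$, have VC dimension $d_G=d_G(\mathcal H)$. By Sauer's lemma, the events $\{y\notin\mu(x)\}$ have $\Pi\le(2m+1)^{d_Gp}$.

Next condition on $S_1$, which fixes $\mu$. On $2m$ examples, the event $\{y\in\mu(x),\ \bar h(x)\ne y\}$ is determined by the traces of $T$ graphs on at most $2mp$ point–label pairs. These events therefore have $\Pi\le(2mp+1)^{d_GT}$. Apply the bound to $S_1$ for the first family and to $S_2$ for the second, and add the two error terms. ∎

## Appendix C. Missing proofs of Section 7

**Proof of Proposition 17** Both classes have DS dimension one by Lemma 8. For $\mathcal H_1$, the all-plus labeling is a pivot of every finite set. All labels other than $+$ are private, so Lemma 4(c) gives $d_{GG}(\mathcal H_1)=1$. For $\mathcal H_2$, both constant labelings are pivots of every finite set. Corollary 16 now gives the critical margins.

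The label sets are countable. So a label with margin at least $\gamma$, where $\gamma<1$, has mass strictly greater than $\gamma$. Otherwise all other labels would have mass zero, and the masses would not sum to one.

Consider a vote over $\mathcal H_1$ at margin $1/3$. If the private label of $h$ wins somewhere, then $h$ has weight greater than $1/3$. At every point, a label different from that of $h$ then has margin less than $1/3$. So the vote agrees with $h$ wherever it is defined. If no private label wins anywhere, the vote only outputs $+$. In both cases its restrictions to finite sets are restrictions of $\mathcal H_1$, so the votes have DS dimension one.

Now consider a vote over $\mathcal H_2$ at margin $1/2$. The winners at any two points each have mass greater than $1/2$, so some hypothesis outputs both. The votes and $\mathcal H_2$ therefore have the same restrictions to pairs. A pseudo-cube on more points would give one on a pair by fixing the remaining coordinates. Hence these votes also have DS dimension one. ∎
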